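# A short convergence proof, with a corrected rate, for the Three Pillars algorithm with biased compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Three Pillars algorithm with biased compression of Voronov, Maslennikov and Beznosikov solves distributed variational inequalities whose local operators are $L$-Lipschitz and $\delta$-similar and have a $\mu$-strongly monotone average. We give a short, self-contained proof of its linear convergence, based on one potential that contracts in expectation at every iteration. For the published parameters and $\delta\le 2L$ (Lipschitz continuity always allows such a $\delta$), we obtain the factor $1-\min\{\gamma\mu/2,\,1/(2\omega)\}$, where $\gamma$ is the stepsize and $\omega$ is the parameter of the compressor. When $\gamma\mu\omega\le1$, this is the published estimate with all its constants. The published theorem has no condition of this kind, and it is false without one: a one-dimensional example shows that it can fail as soon as $\gamma\mu\omega>2$.

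**Keywords:** variational inequalities, error feedback, data similarity, local updates, Lyapunov function

## Introduction

### Variational inequalities

**The problem.** For an operator $F\colon\mathbb R^d\to\mathbb R^d$, the unconstrained variational inequality (VI) asks for a point $z^*$ with
$$F(z^*)=0. \tag{1}$$
Convex minimization corresponds to $F=\nabla f$, and convex-concave saddle point problems to $F=[\nabla_xf,-\nabla_yf]$.

### Distributed setting

**Devices.** Let $F=\frac1n\sum_{i=1}^nF_i$, where device $i$ stores $F_i$ and device 1 acts as the server. The cost of a method is the amount of data that the devices upload.

**Compression.** Uploads pass through possibly random and biased maps $C_i$ such that, for some $\omega\ge1$,
$$\mathbb E\|C_i(x)-x\|^2\le\Big(1-\frac1\omega\Big)\|x\|^2\quad\text{for all }x. \tag{2}$$
With error feedback [Seide et al., 2014], a device stores whatever it failed to transmit and adds it to its next message.

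**Similarity and local updates.** If the differences $F_i-F_1$ vary slowly, the server can make many steps with $F_1$ alone and needs only a small correction from the other devices.

## Related works

**Variance reduction.** [Alacaoglu, Malitsky, 2021] added a randomly refreshed reference point $m$ to Extra Gradient and to the method of [Tseng, 2000]. Their analysis uses the potential $(1-p)\|z-z^*\|^2+\|m-z^*\|^2$. Ours reduces to it when there is no compression error.

**Error feedback.** Adding the stored errors to the iterate is a standard proof technique [Stich, Cordonnier, Jaggi, 2018; Karimireddy et al., 2019]. For minimization, [Qian, Richtárik, Zhang, 2020] also put the squared errors into the potential, with weight proportional to $\omega$. We borrow this idea. The rate in their Theorem 3.5 contains a term of order $1/\omega$, as ours does. For VIs, [Beznosikov et al., 2022] control the errors through the distance to the reference point, and we do the same.

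**Three Pillars algorithms.** [Beznosikov, Takáč, Gasnikov, 2023] combined similarity, local steps and unbiased compression, treating the local steps as an inexact resolvent. [Voronov, Maslennikov, Beznosikov, 2024] extended the method to the compressors (2). Their Theorem 1 is the subject of this paper. Its proof is in an online supplement to which we had no access, so we cannot compare the two arguments line by line. We know of no other proof.

## Our contribution

**Short proof.** The convergence proof consists of a standard Extra Gradient estimate and a one-step inequality. We write the Alacaoglu–Malitsky potential as $\|z-z^*\|^2-p\|z-z^*\|^2+\|m-z^*\|^2$ and add the stored errors to $z$ *in the first term only*. The momentum then cancels exactly. No error recursion has to be unrolled, no weighted sums over iterations appear, and the reference point needs no corrected copy.

**Corrected statement.** We do not prove the published theorem verbatim, because it is false (Proposition 1). For $\delta\le2L$ we prove it with the single additional condition $\gamma\mu\omega\le1$, whose right-hand side cannot be raised above 2. In the remaining cases we prove a rate whose dependence on $\omega$ is sharp up to a factor of 2.

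*Table 1. The published bound (4) under the published parameters (3), for $\delta\le2L$.*

| Range | Bound (4) | Factor proved here |
|---|---|---|
| $\gamma\mu\omega\le1$ | true | $1-\gamma\mu/2$ |
| $1<\gamma\mu\omega\le2$ | not decided here | $1-1/(2\omega)$ |
| $\gamma\mu\omega>2$ | false in general | $1-1/(2\omega)$ |

## Assumptions

The following hold for all $x,y\in\mathbb R^d$.

**Assumption 1 (Lipschitzness).** *For every $i$, $\|F_i(x)-F_i(y)\|\le L\|x-y\|$.*

**Assumption 2 (strong monotonicity).** *$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$, where $\mu>0$.*

**Assumption 3 ($\delta$-relatedness in mean).** *For every $j$,*
$$\frac1n\sum_{i=1}^n\|(F_i-F_j)(x)-(F_i-F_j)(y)\|^2\le\delta^2\|x-y\|^2.$$

These are the assumptions of the original paper. In particular, the individual $F_i$ need not be monotone. We have $\mu\le L$. Assumption 1 implies Assumption 3 with $\delta=2L$, so a larger $\delta$ carries no information. The normalization $\delta\le2L$ is used only in Corollary 1.

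Put $B_i=F_i-F_1$ and $B=F-F_1$. By Assumption 3 and Jensen's inequality, $B$ is $\delta$-Lipschitz. A bar denotes the average over devices, and $\log$ is the natural logarithm.

## Biased Three Pillars algorithm

### Description of the algorithm

**Algorithm 1** [Voronov, Maslennikov, Beznosikov, 2024]. Start from $z^0=m^0$ and $e_i^0=0$. Iteration $k$ has four steps.

1. The server forms the operator
$$G_k(x)=F_1(x)+B(m^k)+\tfrac1\gamma\big(x-z^k-\tau(m^k-z^k)\big).$$
Starting at $u_0^k=z^k$, it makes $H$ Extra Gradient steps
$$u_{t+1/2}^k=u_t^k-\eta G_k(u_t^k),\qquad u_{t+1}^k=u_t^k-\eta G_k(u_{t+1/2}^k).$$
2. Device $i$ computes $g_i^k=B_i(m^k)-B_i(u_H^k)$, uploads $s_i^k=C_i(e_i^k+g_i^k)$ and stores $e_i^{k+1}=e_i^k+g_i^k-s_i^k$.
3. The server sets $z^{k+1}=u_H^k+\gamma\bar s^k$.
4. With probability $p$ it sets $m^{k+1}=z^{k+1}$ and collects the uncompressed values $F_i(m^{k+1})$. Otherwise $m^{k+1}=m^k$.

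Inequality (2) holds conditionally on the past, and the coin in step 4 is independent of the past and of the compressors. The error-corrected iterate is
$$\tilde z^k=z^k+\gamma\bar e^k.$$

**Reading of the published listing.** A bracket is misplaced in its local steps. Step 1 follows the accompanying text and [Beznosikov, Takáč, Gasnikov, 2023]. The listing also assigns $m^{k+1}=z^{k+1}$ but then tests whether $m^{k+1}=z^k$. All our results hold for both refresh rules.

### Convergence analysis

Let $\Lambda=220L\omega/(\mu p)$. The published theorem takes
$$\begin{gathered}\tau=p\le\frac18,\qquad \eta=\frac1{4(L+1/\gamma)},\qquad H\ge8\log\Lambda,\\ \gamma=\min\left\{\frac p{6\mu},\ \frac{\sqrt p}{12\delta},\ \frac1L\Big(\frac H{4\log\Lambda}-1\Big),\ \frac{\sqrt p}{\sqrt{128}\,\omega\delta}\right\},\end{gathered} \tag{3}$$
and asserts that
$$\mathbb E\|\tilde z^K-z^*\|^2\le2\Big(1-\frac{\gamma\mu}2\Big)^K\|z^0-z^*\|^2. \tag{4}$$

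We work under simpler conditions on the parameters.

**Theorem 1.** *Let Assumptions 1–3 and (2) hold. Run Algorithm 1 with $0<\tau=p\le\frac18$, $\eta=\frac1{4(L+1/\gamma)}$ and*
$$0<\gamma\le\min\left\{\frac p{6\mu},\frac{\sqrt p}{\sqrt{128}\,\omega\delta}\right\},\qquad H\ge4(1+\gamma L)\log\frac{12}{\gamma\mu}. \tag{5}$$
*Then, for all $K\ge0$,*
$$\mathbb E\|\tilde z^K-z^*\|^2\le2(1-\rho)^K\|z^0-z^*\|^2,\qquad \rho=\min\Big\{\frac{\gamma\mu}2,\frac1{2\omega}\Big\}. \tag{6}$$
*The same bound holds for $z^K$ with $\frac94$ in place of $2$.*

**Corollary 1.** *Let Assumptions 1–3 and (2) hold with $\delta\le2L$. Then the published parameters (3) satisfy (5), so (6) holds. If also $\gamma\mu\omega\le1$, then (4) holds. This last condition is automatic if $p\omega\le6$ or $\delta\ge\mu/32$.*

**Proposition 1.** *Let $0<p\le\frac18$, $\omega>1$ and $0<\delta\le1$. There are a problem satisfying Assumptions 1–3 with $d=1$, $n=2$, $\mu=1$, $L=2$, and a compressor satisfying (2), with the following property. Under the parameters (3) and with $z^0=1$, there is $c>0$ such that*
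$$\mathbb E|\tilde z^K-z^*|^2\ge c\Big(1-\frac1\omega\Big)^K\quad\text{for all }K\ge1.$$
*Hence (4) fails on this problem for large $K$ whenever $\gamma\mu\omega>2$.*

For example, take $p=\frac18$, $\omega=100$ and $\delta=\frac1{100}$. Then (3) gives $\gamma=\frac1{48}$, and (4) promises $2(95/96)^K$. The true value is at least $c\,(99/100)^K$.

**Discussion.** With the largest $\gamma$ allowed in (5) and a matching $H$, accuracy $\epsilon$ is reached after
$$K=O\left(\Big[\omega+\frac1p+\frac{\omega\delta}{\sqrt p\,\mu}\Big]\log\frac{\|z^0-z^*\|^2}\epsilon\right)$$
iterations. Suppose that a compressed message costs a fraction $\phi$ of a full one, and take $p=\min\{\phi,\frac18\}$. Each device then uploads, on average, the equivalent of
$$O\left(\Big[1+\phi\omega+\frac{\sqrt\phi\,\omega\delta}\mu\Big]\log\frac1\epsilon\right)$$
full messages. The term $\phi\omega$ is absent from the published estimate. For Top-$K$ compression $\phi\omega=1$, so the published complexity is confirmed in that case.

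## Proofs

Translate the coordinates so that $z^*=0$. Conditions (5) give
$$\gamma\mu\le\frac p6\le\frac1{48},\qquad \gamma\delta\le\frac1{32},\qquad 64\,\omega^2\gamma^2\delta^2\le\frac p2. \tag{7}$$
We use the identity
$$\|x-a\|^2-\|y-a\|^2=2\langle x-y,v-a\rangle+\|x-v\|^2-\|y-v\|^2 \tag{8}$$
and Young's inequality
$$\|x+y\|^2\le\Big(1+\frac1N\Big)\|x\|^2+(1+N)\|y\|^2,\qquad N>0. \tag{9}$$

### Local steps

The first lemma is the classical linear convergence argument for Extra Gradient [Korpelevich, 1976; Tseng, 1995]. We include it to obtain the constants.

**Lemma 1.** *Under the conditions of Theorem 1, $G_k$ has a unique zero $w^k$, and*
$$\|u_H^k-w^k\|^2\le\frac{\gamma\mu}{12}\|z^k-w^k\|^2.$$

*Proof.* Omit the index $k$. The map $\eta G$ is $\frac14$-Lipschitz. Since $F_1=F-B$, the operator $G$ is strongly monotone with constant $\frac1\gamma-\delta\ge\frac8{9\gamma}$. Thus $I-sG$ is a contraction for small $s>0$, and $G$ has a unique zero $w$.

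For $v=u_{t+1/2}$, the Lipschitz bound gives
$$\|u_{t+1}-v\|\le\tfrac14\|u_t-v\|,\qquad \|v-w\|\ge\tfrac34\|u_t-w\|.$$
By (8),
$$\|u_{t+1}-w\|^2-\|u_t-w\|^2\le-2\eta\langle G(v),v-w\rangle\le-\frac{16\eta}{9\gamma}\|v-w\|^2\le-\frac\eta\gamma\|u_t-w\|^2.$$
Finally, $\eta/\gamma=1/(4(1+\gamma L))$, so (5) gives $(1-\eta/\gamma)^H\le e^{-H\eta/\gamma}\le\gamma\mu/12$. ∎

### One iteration

Define
$$M_k=\|m^k\|^2-p\|z^k\|^2,\qquad E_k=\frac{\gamma^2}n\sum_{i=1}^n\|e_i^k\|^2,\qquad \Phi_k=\|\tilde z^k\|^2+M_k+8\omega E_k.$$
Let $\mathbb E_k$ denote expectation conditional on everything before iteration $k$. All second moments are finite, by induction from Assumption 1 and (2).

**Lemma 2.** *Under the conditions of Theorem 1, $\mathbb E_k\Phi_{k+1}\le(1-\rho)\Phi_k$.*

*Proof.* Omit the index $k$, write $+$ for $k+1$, and put $u=u_H^k$.

**An exact balance.** Steps 2 and 3 give $\tilde z^+=u+\gamma(\bar e+\bar g)$, where $\bar g=B(m)-B(u)$. In particular, $\tilde z^+$ does not depend on the randomness of the current iteration. Eliminating $B(m)$ by the equation $G(w)=0$, we get
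$$\tilde z^+-\tilde z=p(m-z)-\gamma F(w)+r,\qquad r:=u-w-\gamma\big(B(u)-B(w)\big).$$
Step 4 gives $\mathbb E_kM^+=(1-p)\|m\|^2$, that is,
$$\mathbb E_kM^+-M=p\big(\|z\|^2-\|m\|^2\big). \tag{10}$$
Apply (8), with $a=0$ and $v=w$, to $\|\tilde z^+\|^2-\|\tilde z\|^2$ and to the right-hand side of (10). The two inner products $\pm2p\langle m-z,w\rangle$ cancel, leaving
$$\begin{aligned}\mathbb E_k\Phi^+-\Phi={}&2\langle r-\gamma F(w),w\rangle+\Big[\|\tilde z^+-w\|^2+8\omega(\mathbb E_kE^+-E)\Big]\\&-\|\tilde z-w\|^2-p\|m-w\|^2+p\|z-w\|^2.\end{aligned} \tag{11}$$

**Monotonicity.** We have $\langle F(w),w\rangle\ge\mu\|w\|^2$ and $2\langle r,w\rangle\le\frac{\gamma\mu}2\|w\|^2+\frac2{\gamma\mu}\|r\|^2$. Hence
$$2\langle r-\gamma F(w),w\rangle\le-\frac{3\gamma\mu}2\|w\|^2+\frac2{\gamma\mu}\|r\|^2. \tag{12}$$

**Compression.** Let $S=\frac{\gamma^2}n\sum_i\|e_i+g_i\|^2$. Jensen's inequality gives $\|\tilde z^+-u\|^2\le S$, and (2) gives $\omega\,\mathbb E_kE^+\le(\omega-1)S$. Therefore
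$$\|\tilde z^+-w\|^2+8\omega\,\mathbb E_kE^+\le(8\omega-6)S+2\|u-w\|^2.$$
By (9) with $N=8\omega-6$, Assumption 3 and (7),
$$(8\omega-6)S\le(8\omega-5)E+64\omega^2\gamma^2\delta^2\|m-u\|^2\le(8\omega-5)E+\frac p2\|m-u\|^2.$$
Splitting $m-u$ at $w$ by (9) with $N=2$, we bound the square bracket in (11):
$$\|\tilde z^+-w\|^2+8\omega(\mathbb E_kE^+-E)\le-5E+\frac{3p}4\|m-w\|^2+3\|u-w\|^2. \tag{13}$$

**The rate.** Use $M\le\|m\|^2$ and the definition of $\rho$, then (9) with $N=2$ and $\gamma\mu\le p/6$:
$$\rho\Phi\le\frac{\gamma\mu}2\big(\|\tilde z\|^2+\|m\|^2\big)+4E\le\frac{3\gamma\mu}2\|w\|^2+\frac p4\big(\|\tilde z-w\|^2+\|m-w\|^2\big)+4E. \tag{14}$$

**Summation.** Insert (12) and (13) into (11), and add (14). The terms in $\|w\|^2$ and $\|m-w\|^2$ cancel:
$$\mathbb E_k\Phi^+-(1-\rho)\Phi\le p\|z-w\|^2+\frac2{\gamma\mu}\|r\|^2+3\|u-w\|^2-\Big(1-\frac p4\Big)\|\tilde z-w\|^2-E.$$
By (7), $\|r\|\le\frac{33}{32}\|u-w\|$ and $3\le\frac1{16\gamma\mu}$. Using Lemma 1 and then $\|z-\tilde z\|^2\le E$, the three positive terms sum to at most
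$$\frac18\|z-w\|^2+\frac3{\gamma\mu}\|u-w\|^2\le\frac38\|z-w\|^2\le\frac34\big(\|\tilde z-w\|^2+E\big).$$
The two negative terms absorb this. ∎

### Proof of Theorem 1

We have $\Phi_0\le2\|z^0\|^2$. Also $\mathbb EM_K\ge0$, since $M_0=(1-p)\|z^0\|^2$ and $\mathbb E_kM_{k+1}=(1-p)\|m^k\|^2$. Lemma 2 therefore yields
$$\mathbb E\big[\|\tilde z^K\|^2+8\omega E_K\big]\le\mathbb E\Phi_K\le2(1-\rho)^K\|z^0\|^2,$$
which contains (6). The bound for $z^K$ follows from $\|z^K\|^2\le\frac98\big(\|\tilde z^K\|^2+8E_K\big)$, by (9) with $N=8$.

For the refresh rule $m^{k+1}=z^k$, take $M_k=\|m^k\|^2$ instead. Then (10) and the inequalities $M_k\le\|m^k\|^2$, $\mathbb EM_K\ge0$ and $\Phi_0\le2\|z^0\|^2$ remain true. Nothing else about step 4 or $M_k$ was used. ∎

### Proof of Corollary 1

The bound on $\gamma$ in (5) is immediate from (3). Since $\mu\le L$, $\delta\le2L$, $\sqrt p\ge\sqrt8\,p$ and $H\ge8\log\Lambda$, the four entries of the minimum in (3) are at least
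$$\frac p{6L},\qquad\frac p{9L},\qquad\frac1L,\qquad\frac p{8\omega L},$$
respectively. Hence $\gamma\ge p/(9\omega L)$, and so $12/(\gamma\mu)\le\Lambda$. The third entry gives $H\ge4(1+\gamma L)\log\Lambda$, and (5) follows.

If $\gamma\mu\omega\le1$, then $\rho=\gamma\mu/2$. The first and fourth entries give $\gamma\mu\omega\le\min\{p\omega/6,\ \mu/(32\delta)\}$, which proves the last claim. ∎

### Proof of Proposition 1

Put $\beta=\delta/2$, $F_1(x)=(1-\beta)x$ and $F_2(x)=(1+\beta)x$. Then $F(x)=x$, $B(x)=\beta x$, and Assumptions 1–3 hold. Let the compressor return its input with probability $1/\omega$ and zero otherwise, independently at each call. It satisfies (2).

The zero of $G_k$ is
$$w^k=\frac{(1-p)z^k+(p-\gamma\beta)m^k}{1+\gamma-\gamma\beta}.$$
Since $\gamma\le p/6$, its two coefficients are nonnegative, and their sum is less than 1. Each local step multiplies $u_t^k-w^k$ by $1-s+s^2\in(0,1)$, where $s\in(0,\frac14]$ is the slope of $\eta G_k$. Thus
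$$u_H^k=az^k+bm^k,\qquad a,b\ge0,\quad a+b<1,$$
with $a$ and $b$ independent of $k$.

Device 1 always uploads zero, because $B_1=0$. Consider the event that the compressor of device 2 discards its input in each of the first $K$ iterations. Its probability is $(1-1/\omega)^K$. On this event $z^{k+1}=az^k+bm^k$ for $k<K$, and
$$\tilde z^K=z^K+\gamma\beta\sum_{k=0}^{K-1}(m^k-z^{k+1}).$$

We claim that $0\le z^{k+1}\le z^k\le m^k$ for $k<K$. This is clear for $k=0$. If it holds for some $k<K-1$, then $z^{k+1}\le m^{k+1}\le m^k$ under either refresh rule. Consequently
$$0\le z^{k+2}=az^{k+1}+bm^{k+1}\le az^k+bm^k=z^{k+1},$$
which proves the claim.

All terms in the expression for $\tilde z^K$ are therefore nonnegative. Keeping only the term $k=0$ gives $\tilde z^K\ge\gamma\beta(1-a-b)>0$ on the event. The proposition follows with $c=\gamma^2\beta^2(1-a-b)^2$. ∎

## Conclusion

Linear convergence of the biased Three Pillars algorithm under Assumptions 1–3 follows from a single one-step inequality. For $\delta\le2L$ and $\gamma\mu\omega\le1$, it gives exactly the published bound. Some restriction of the second kind is unavoidable, because the stored errors may decay no faster than $(1-1/\omega)^K$ in mean square. We leave open whether the published bound holds for $1<\gamma\mu\omega\le2$.
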